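\documentclass[conference, 9pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand\G{\mathcal G}
\renewcommand\H{\mathcal H}
\newcommand\D{\mathcal D}
\newcommand\E{\mathcal E}
\newcommand\T{\mathcal T}
\newcommand\B{\mathbf B}
\newcommand\RR{\mathbb R}
\newcommand\QQ{\mathbb Q}
\newcommand\ZZ{\mathbb Z}
\newcommand\LL{\mathbb L}
\newcommand\PP{\mathbb P}
\newcommand\eps{\varepsilon}
\newcommand\id{\mathrm{id}}
\renewcommand\Game{\mathbf{Game}}
\DeclareMathOperator\st{st}
\DeclareMathOperator\supp{supp}
\DeclareMathOperator\Beh{Beh}

\title{Compositional Sequential and Perfect Equilibria\\of Finite Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
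\maketitle

\begin{abstract}
We extend the representation theorems of compositional game theory to sequential and perfect equilibrium, and give a fully abstract semantics for both.
Open games on finite sets can be defined over a range of ordered semifields, and always form a symmetric monoidal category.
Every finite extensive form game with perfect recall has one string diagram whose equilibria give, according to the semifield, its Nash equilibria (up to moves that a player's own strategy rules out), its sequential equilibria or its perfect equilibria.
For each of the two refinements, two diagrams are interchangeable in all environments if and only if they generate the same set of equilibrium distributions on their boundary. For rational data this is decidable.
We also show that open games with real probabilities and the usual composition operators capture neither refinement, however their decisions are defined.
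\end{abstract}

\section{Introduction}\label{sec:introduction}

A compositional theory should say how to assemble a system from parts, and also when one part may be exchanged for another.
For game theory, Ghani, Hedges, Winschel and Zahn \cite{ghwz} addressed the first question with \emph{open games}. These form a symmetric monoidal category in which simultaneous move games, and a class of perfect information games, are represented with their pure Nash equilibria and best responses.
Models with hidden information, however, are usually solved with a stronger concept, such as sequential equilibrium \cite{kw} or perfect equilibrium \cite{selten}. In this paper we answer both questions for these two concepts, for finite games.

Both concepts are defined by a limit in which all players make mistakes with vanishing probability. The limit is taken over the whole game at once, and taking it in each part separately loses information.
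Consider two committees, each of which can make a minor or a grave error, and each of whose members slip with the same small probability. A minor error takes one slip. A grave error takes two slips in the first committee and three in the second. In the limit neither committee errs, and an observer who learns of an error is sure that it was minor. Nevertheless we will see that exchanging two such committees can change the equilibrium outcomes of a surrounding game.

Our approach is to let infinitesimal probabilities cross the boundary of an open game. We call a suitable system of probabilities a \emph{scale}, and keep the definitions of decision and composition the same for all scales. The solution concept is then selected by algebra (Theorem \ref{thm:representation}). Real numbers give Nash equilibrium, every scale in which $1+t=1$ has a nonzero solution gives sequential equilibrium, and every real closed proper extension of $\RR$ gives perfect equilibrium.

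Our main result is \emph{full abstraction} in the sense of \cite{milner}. The \emph{behaviour} of a diagram is the set of distributions that appear on its boundary in equilibrium. For a specific scale for each refinement, two diagrams are interchangeable exactly when their behaviours agree (Theorem \ref{thm:abstraction}). Thus the infinitesimals record nothing superfluous: every difference in behaviour can be exposed by finitely many rational players with real payoffs.

This work has two groups of predecessors. Within compositional game theory, Bayesian open games \cite{bhz} add chance, mixed strategies and Bayesian Nash equilibrium; subgame perfection is studied in \cite{hedges,gkln}; and open games with agency \cite{cgln} represent the pure Nash equilibria of extensive form games, with the players' selection functions attached after the arena has been composed. None of these gives a representation or full abstraction theorem for sequential or perfect equilibrium.
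Within classical game theory, it is known that the refinements of a single closed game can be described by infinitesimals \cite{bbd,halpern}, and consistent beliefs by monomials \cite{kw,streufert}. Our scale for sequential equilibrium is a version of Dilm\'e's $\ell$-numbers \cite{dilme}. The representation theorem adapts these descriptions to open games. The results of Sections \ref{sec:abstraction} and \ref{sec:examples} concern fragments of games, and to our knowledge have no counterpart in either group.

All sets of observations, moves and outcomes in this paper are finite and nonempty.
Section \ref{sec:scales} introduces scales and recalls the solution concepts. Section \ref{sec:open} defines open games over a scale, and Section \ref{sec:category} composes them. Section \ref{sec:extensive} proves the representation theorem and Section \ref{sec:abstraction} proves full abstraction. Section \ref{sec:examples} builds examples, including the committees, and Section \ref{sec:conclusion} lists some open questions.

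\section{Scales and equilibrium refinements}\label{sec:scales}

\begin{definition}
A \emph{scale} is a commutative semiring $K$ such that
\begin{itemize}
\item every nonzero element has a multiplicative inverse
\item $\RR_+=[0,\infty)$ is a subsemiring of $K$
\item the relation $a\le b$, meaning that $a+c=b$ for some $c$, is a total order
\end{itemize}
It is \emph{absorbing} if $1+t=1$ for some $t\ne0$.
\end{definition}

Both operations are monotone and $0$ is least, so a sum vanishes only if all its terms do.
An element $a$ is \emph{finite} if it is below some real number, and then its \emph{standard part} is $\st a=\inf\{r\in\RR_+\mid a\le r\}$. Bounding $a$ between nearby reals shows that $\st$ is a monotone semiring homomorphism on finite elements. An \emph{infinitesimal} is a nonzero element with standard part $0$.
A \emph{distribution} is a family in $K$ with sum $1$, and a \emph{kernel} $k(y|x)$ is a distribution over $y$ for each $x$.

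Besides $\RR_+$, two scales will be important.
\begin{itemize}
\item $\LL$ consists of $0$ and the monomials $a\eps^q$ with $a>0$ real and $q\in\QQ$. They multiply as usual. A sum keeps the term with the smaller exponent, adding coefficients if the exponents agree. This scale is absorbing, and each finite element with positive standard part is real.
\item $\PP$ is the nonnegative part of the real closure of $\RR(\eps)$, where $\eps$ is a positive infinitesimal. Its elements are algebraic Puiseux series, and taking leading terms is a homomorphism from $\PP$ onto $\LL$.
\end{itemize}

\begin{lemma}\label{lem:scales}
A scale is either $\RR_+$, or absorbing, or the nonnegative part of an ordered field properly containing $\RR$.
\end{lemma}
\begin{IEEEproof}
Suppose $K$ is not absorbing, and let $a+b=a+c$ with $c=b+d$. Then $(a+b)+d=a+b$. If $a+b=0$ then $d=0$, and otherwise dividing by $a+b$ gives $d=0$. So addition is cancellative. As the order is total, the ring of differences is $K\cup-K$, which is an ordered field.
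\end{IEEEproof}

By a \emph{game} $\Gamma$ we mean a finite extensive form game with perfect recall. Chance moves have positive real probabilities. We take all payoffs to be positive, which can be arranged by adding a constant.
A \emph{$K$-profile} $\sigma$ gives a distribution $\sigma(-|h)$ on the actions at each information set $h$. If $K\ne\RR_+$ we require all its entries to be nonzero.

Write $\pi(v)$ for the product of the probabilities on the path to a node $v$. For a player $i$ it factors as $\pi_i(v)\pi_{-i}(v)$, where $\pi_i$ collects the moves of $i$. Let $U_i(v)$ be the expected payoff of $i$ from $v$ onwards. For an information set $h$ of $i$ put
\[ W_h(a)=\sum_{v\in h}\pi(v)U_i(va),\qquad C_h(a)=\sum_{v\in h}\pi_{-i}(v)U_i(va). \]
The second is the \emph{counterfactual value} of \cite{cfr}. By perfect recall $\pi_i$ has a constant value $\pi_i(h)$ on $h$, so $W_h=\pi_i(h)C_h$.

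An \emph{assessment} $(\beta,\mu)$ is a real profile together with a real distribution on each information set. It is \emph{consistent} if it is a limit of completely mixed profiles with their Bayesian beliefs. We use the following standard characterisations.
\begin{itemize}
\item An assessment is a \emph{sequential equilibrium} iff it is consistent and, at every $h$, every action used by $\beta$ maximises $\sum_{v\in h}\mu(v)U_i(va)$. We call such actions \emph{locally optimal}. This is the one-shot deviation principle \cite{hjs}.
\item A real profile $\beta$ is a \emph{perfect equilibrium} iff it is a limit of completely mixed profiles at each of which, for every $h$, every action used by $\beta$ at $h$ maximises $W_h$ \cite{selten}.
\end{itemize}

We also use three facts of real algebraic geometry \cite{bcr}.
By \emph{transfer}, a first order sentence with real parameters holds in $\RR$ iff it holds in a given real closed extension.
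By \emph{curve selection}, each point in the closure of a semialgebraic set is the limit as $\eta\downarrow0$ of a semialgebraic curve in the set; moreover a positive semialgebraic function is asymptotic to some $a\eta^q$ with $a>0$ and $q\in\QQ$.
By \emph{Thom's lemma}, two roots of a nonzero polynomial over a real closed field are equal if each derivative has the same sign at both.

\section{Open games over a scale}\label{sec:open}

Fix a scale $K$. A \emph{boundary value} of type $(X,S)\to(Y,R)$ is a tuple $b=(x,y,r,s)\in X\times Y\times R\times S$. The environment supplies $x$, the game moves $y$, the environment returns an outcome $r$, and the game hands back a coutility $s$.

\begin{definition}
A \emph{lens} $l$ and a \emph{context} $c$ of type $(X,S)\to(Y,R)$ are $K$-valued functions that can be written as products of kernels
\begin{align*}
l(x,y,r,s)&=l(y|x)\,l(s|x,y,r),\\
c(x,y,r)&=c(x)\,c(r|x,y).
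\end{align*}
An \emph{open game} $\G:(X,S)\to(Y,R)$ consists of
\begin{itemize}
\item a set $\Sigma_\G$ of strategy profiles
\item a lens $l_\sigma$ for each $\sigma\in\Sigma_\G$
\item a relation $\B_\G(c)\subseteq\Sigma_\G\times\Sigma_\G$ for each context $c$
\end{itemize}
We call $\sigma$ an \emph{equilibrium in $c$} if $(\sigma,\sigma)\in\B_\G(c)$.
\end{definition}

Since we can divide, $l$ is a lens iff $\sum_s l$ is a kernel from $X$ to $Y$ that does not depend on $r$. Likewise $c$ is a context iff $\sum_r c$ is a distribution on $X$ that does not depend on $y$.
We regard $c$ as a function on boundary values that ignores $s$. The pointwise product $lc$ is then a distribution on boundary values.

There are two kinds of atomic open game. The first is a \emph{real lens}: a lens with real entries, with a single strategy that is an equilibrium in every context. Real lenses include chance moves, and the functions and counits of \cite{ghwz}. The second is a decision.

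\begin{definition}
Let $u:R\to\RR_+$ be a utility function. The \emph{decision} $\D:(X,1)\to(Y,R)$ is the following open game.
\begin{itemize}
\item A strategy is a kernel $\sigma(y|x)$, with all entries nonzero if $K\ne\RR_+$
\item $l_\sigma(x,y,r,*)=\sigma(y|x)$
\item $(\sigma,\sigma')\in\B_\D(c)$ iff, whenever $\st\sigma'(y|x)>0$, the move $y$ maximises
\[ V(x,y)=\sum_r c(x,y,r)\,u(r) \]
over $Y$, in the order of $K$
\end{itemize}
\end{definition}

So an agent may make infinitesimal mistakes, but optimises otherwise. Outcomes of utility $0$ drop out of $V$. We will use them for plays in which the agent is not called upon to move.

{\em Relationship with earlier open games:} Lenses and contexts with entries in $\{0,1\}$ are those of \cite{ghwz}. Over $\RR_+$ our definition is a matrix version of Bayesian open games, and the next section follows the construction of \cite{ghwz,bhz} with different scalars.

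\section{The monoidal category of open games}\label{sec:category}

The tensor of lenses is $(l\otimes m)(b_1,b_2)=l(b_1)m(b_2)$. The composite of $l:(X,S)\to(Y,R)$ and $m:(Y,R)\to(Z,Q)$ is
\[ (m\circ l)(x,z,q,s)=\sum_{y,r}l(x,y,r,s)\,m(y,z,q,r). \]
In either case, a context $c$ for the whole and a lens for one factor give a context for the other factor. We multiply them, and sum over the variables that are not on the boundary of that other factor. For composition this gives
\begin{align*}
(c*m)(x,y,r)&=\textstyle\sum_{z,q}c(x,z,q)\,m(y,z,q,r),\\
(c*l)(y,z,q)&=\textstyle\sum_{x,s}c(x,z,q)\,l(x,y,r,s),
\end{align*}
where the last sum does not depend on $r$. For the tensor it gives $(c*m)(b_1)=\sum_{b_2}c(b_1,b_2)m(b_2)$, and symmetrically for $c*l$.

These are again lenses and contexts. Indeed $\sum_s m\circ l=\sum_y l(y|x)m(z|y)$, and summing the two displayed functions over their last argument gives $c(x)$ and $\sum_xc(x)l(y|x)$. For the tensor, summing $c*m$ over $r_1$ gives $\sum_{x_2}c(x_1,x_2)$.

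\begin{definition}\label{def:composition}
Let $\G$ and $\H$ have lenses $l_\sigma$ and $m_\tau$. The open games $\H\circ\G$ (when the types match) and $\G\otimes\H$ have strategy profiles $\Sigma_\G\times\Sigma_\H$, and lenses $m_\tau\circ l_\sigma$ and $l_\sigma\otimes m_\tau$ respectively. In both, $((\sigma,\tau),(\sigma',\tau'))\in\B(c)$ iff
\[ (\sigma,\sigma')\in\B_\G(c*m_\tau)\quad\text{and}\quad(\tau,\tau')\in\B_\H(c*l_\sigma). \]
\end{definition}

Consider a term built by $\circ$ and $\otimes$ from open games $\G_1,\dots,\G_n$, its \emph{leaves}. A \emph{configuration} $\omega$ gives a boundary value $\omega_j$ to each leaf, so that the two sides of every $\circ$ agree on their common wires. It determines a boundary value $\partial\omega$ of the whole term.

\begin{lemma}\label{lem:network}
Let $\sigma=(\sigma_1,\dots,\sigma_n)$, and let $l_j$ be the lens of $\sigma_j$. Then
\[ l_\sigma(b)=\sum_{\omega:\,\partial\omega=b}\ \prod_j l_j(\omega_j). \]
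Moreover $(\sigma,\sigma')\in\B(c)$ iff $(\sigma_i,\sigma'_i)\in\B_{\G_i}(c_i)$ for every $i$, where
\[ c_i(b)=\sum_{\omega:\,\omega_i=b}c(\partial\omega)\prod_{j\ne i}l_j(\omega_j). \]
\end{lemma}
\begin{IEEEproof}
We use induction on the term, a single leaf being immediate. A configuration of a tensor is a pair of configurations of the factors, and one of a composite is a matching pair. Distributivity therefore gives the first formula. For the second, let leaf $i$ lie in one factor, and let $m$ be the lens of the other. Apply the inductive hypothesis to the former in the context $c*m$, and expand $m$ by the first formula. The result is the stated sum over pairs of configurations.
\end{IEEEproof}

We identify two open games if a bijection between their strategy profiles preserves lenses and best responses. Both operators respect this identification.

\begin{theorem}\label{thm:category}
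For every scale $K$, open games over $K$ form a symmetric monoidal category $\Game_K$, with unit $I=(1,1)$.
\end{theorem}
\begin{IEEEproof}
For identities, associators, unitors and symmetries take the real lenses given by the evident bijections of sets. In the sums of Lemma \ref{lem:network} such a leaf only equates variables, and it imposes no condition on best responses. The two sides of each axiom of a symmetric monoidal category have the same remaining leaves, with the same variables equated. By the lemma they have the same lenses and best responses.
\end{IEEEproof}

A \emph{diagram} is a term whose leaves are decisions and real lenses; it can be drawn as a string diagram. It is \emph{closed} if its type is $I\to I$, in which case it has just one context. It is \emph{positive} if all its utility functions are strictly positive.
A diagram contains only real data, so the same diagram can be read over every scale.

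\section{Extensive form games}\label{sec:extensive}

In a closed diagram, a strategy profile gives each decision $d$ a context by Lemma \ref{lem:network}, and hence values $V_d(x,y)$.

\begin{definition}
A closed diagram \emph{presents} a game $\Gamma$ if the information sets $h$ of $\Gamma$ are identified with distinct pairs $(d,x)$ of a decision and an observation, with the same moves, so that over all scales and profiles
\begin{itemize}
\item $V_d(x,-)$ is $W_h$ or $C_h$ when $(d,x)$ is identified with $h$
\item $V_d(x,-)=0$ at all remaining pairs
\end{itemize}
The presentation is \emph{strong} if the first condition always holds with $C_h$. We disregard strategies at the remaining pairs.
\end{definition}

A closed positive diagram has an \emph{unfolding}, similar to that of an influence diagram \cite{km}. Order the leaves so that those of $\G$ precede those of $\H$ in each subterm $\H\circ\G$ or $\G\otimes\H$. Run the forward kernels in this order, and then the backward kernels in the opposite order. Real lenses become chance moves, with branches of probability zero removed. Each decision becomes a player who sees only her observation and is paid the utility of her outcome.

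\begin{proposition}\label{prop:present}
Every closed positive diagram strongly presents its unfolding. Every game has a strong presentation with one decision for each information set.
\end{proposition}
\begin{IEEEproof}
The plays of the unfolding are the configurations in which no real lens vanishes, and they have probability $\prod_jl_j(\omega_j)$. So Lemma \ref{lem:network} gives $V_d(x,-)=W_h$ if $x$ can be observed, and $0$ otherwise. Each player moves once, so $W_h=C_h$.

Given $\Gamma$, take the tensor of decisions $\D_h$ that observe nothing and choose an action at $h$. Their outcomes are $0$ and the payoffs of $\Gamma$, each being its own utility. Compose with the following real lens to $I$. It draws a move at every chance node. For each $h$ it then follows the chosen actions through the tree, except that the earlier moves of the owner of $h$ are replaced by those leading to $h$. These are unique by perfect recall. It returns the owner's payoff to $\D_h$ if this play meets $h$, and $0$ otherwise. No play meets an information set twice, so the value of $a$ for $\D_h$ is $C_h(a)$.
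\end{IEEEproof}

The second construction is needed because the information sets of a game cannot always be arranged in time \cite{jsc}. A model will usually come with a more informative diagram, and the theorem below applies to any presentation. For instance, decisions in an unfolding that receive the same payoff may be given to one player, provided she has perfect recall, since this leaves each $W_h$ unchanged.

For $K\ne\RR_+$, a $K$-profile $\sigma$ \emph{induces} the assessment $(\st\sigma,\mu_\sigma)$, where $\mu_\sigma(v)=\st(\pi(v)/\pi(h))$ for $v\in h$ and $\pi(h)=\sum_{v\in h}\pi(v)$. The next lemma carries the monomial description of consistency \cite{kw,streufert,dilme} over to arbitrary scales.

\begin{lemma}\label{lem:consistent}
Every induced assessment is consistent. Every consistent assessment is induced by an $\LL$-profile with integer exponents.
\end{lemma}
\begin{IEEEproof}
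Let $z_1,\dots,z_n$ be the entries of $\sigma$, and write $z^e=\prod_jz_j^{e_j}$ for $e\in\ZZ^n$. Let $\Lambda$ be the subgroup of those $e$ for which $z^e$ is finite with positive standard part. The homomorphism $e\mapsto\st z^e$ from $\Lambda$ to the divisible group of positive reals extends to $\ZZ^n$. So it has the form $e\mapsto a^e$ for positive reals $a_j$.

Let $J$ be a finite set of vectors $e$ with $z^e$ infinitesimal. No nonempty sum of members of $J$, with repetitions allowed, lies in $\Lambda$. By Gordan's theorem of the alternative in $\QQ^n/\QQ\Lambda$, some $k\in\ZZ^n$ has $k\cdot e=0$ on $\Lambda$ and $k\cdot e>0$ on $J$. Put $z_j(\eta)=a_j\eta^{k_j}$. Then $z(\eta)^e\to\st z^e$ as $\eta\downarrow0$, for all $e\in\Lambda\cup J$.

In each $h$ choose a node $v_h$ maximising $\pi$. Take $J$ large enough that $\Lambda\cup J$ contains the unit vectors and the exponent vectors of the ratios $\pi(v)/\pi(v_h)$ for $v\in h$. Then $z(\eta)\to\st\sigma$, and these ratios, evaluated at $z(\eta)$, tend to their standard parts. Normalising $z(\eta)$ at each information set changes its entries by factors tending to $1$. The resulting profiles and their Bayesian beliefs tend to $(\st\sigma,\mu_\sigma)$.

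Conversely, by curve selection a consistent assessment is the limit of a semialgebraic curve of completely mixed profiles with their beliefs. Replace each entry by its leading term. This respects sums, products and quotients of positive functions, and turns limits into standard parts. Substituting a power of the parameter makes the exponents integers.
\end{IEEEproof}

By Lemma \ref{lem:scales}, the following three cases cover every scale.

\begin{theorem}\label{thm:representation}
Let $\G$ present a finite game $\Gamma$ with perfect recall, and read $\G$ over $K$.
\begin{enumerate}
\item Let $K=\RR_+$ and let the presentation be strong. Every equilibrium of $\G$ is a Nash equilibrium of $\Gamma$. Every Nash equilibrium in behaviour strategies becomes an equilibrium of $\G$ after changes at information sets $h$ whose owner $i$ has $\pi_i(h)=0$. If nobody moves twice in a play, $\B_\G$ is the best response relation of $\Gamma$.
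\item If $K$ is absorbing, the assessments induced by equilibria of $\G$ are exactly the sequential equilibria of $\Gamma$. For $K=\LL$, moreover, $(\sigma,\sigma')\in\B_\G$ iff $\st\sigma'$ uses only actions that are locally optimal for $(\st\sigma,\mu_\sigma)$.
\item If $K$ is the nonnegative part of an ordered field $F\supsetneq\RR$, the standard parts of equilibria of $\G$ are perfect equilibria of $\Gamma$. If $F$ is real closed, as for $K=\PP$, all perfect equilibria arise in this way.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(1) Fix a player $i$ and the strategies of the others. Let $g(h,a)$ be the sum of $\pi_{-i}(v)U_i(v)$ over terminal nodes $v$ at which the last move of $i$ was $a$ at $h$. Let $N(h,a)$ consist of the information sets of $i$ at which this was her most recent move. Perfect recall gives
\[ C_h(a)=g(h,a)+\sum_{h'\in N(h,a)}\sum_{a'}\sigma(a'|h')\,C_{h'}(a'). \]
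Define $C^*$ by the same recursion with the inner average replaced by a maximum. It does not depend on $\sigma_i$. Up to terms independent of $\sigma_i$, the payoff of $i$ is $\sum_{h,a}\pi_i(h)\sigma(a|h)g(h,a)$, which telescopes to a constant minus
\[ \sum_{h,a}\pi_i(h)\,\sigma(a|h)\,\big(\max C^*_h-C^*_h(a)\big). \]
So $\sigma_i$ is a best response iff it uses only maximisers of $C_h^*$ wherever $\pi_i(h)>0$.
By backward induction, $\sigma_i$ uses only maximisers of $C_h$ everywhere iff it uses only maximisers of $C_h^*$ everywhere, since either condition implies $C=C^*$. Hence equilibria of $\G$ are Nash equilibria.

Given a Nash equilibrium, let every player switch to maximisers of $C^*_h$ wherever $\pi_i(h)=0$. This changes no $\pi_i(v)$, and so changes nobody's $g$ or $C^*$. The result is an equilibrium of $\G$. If nobody moves twice then $\pi_i(h)=1$ and $C=C^*$ always, which gives the last claim.

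(2) Here and in (3) we have $\pi_i(h)\ne0$, so $W_h$ and $C_h$ have the same maximisers. Now
\[ \st\big(W_h(a)/\pi(h)\big)=\sum_{v\in h}\mu_\sigma(v)\st U_i(va), \]
and $\st U_i$ is the expected payoff under $\st\sigma$. As $\st$ is monotone, maximisers of $W_h$ are locally optimal. By Lemma \ref{lem:consistent}, an equilibrium therefore induces a sequential equilibrium.
The displayed number is positive, so in $\LL$ it equals $W_h(a)/\pi(h)$. This proves the claim about $\B_\G$. By Lemma \ref{lem:consistent} again, each sequential equilibrium is induced by an equilibrium over $\LL$ with integer exponents.

Suppose $1+t=1$ in $K$ with $t\ne0$. Then $1+nt=1$ for every natural number $n$. So $t$ is infinitesimal, and $1+at^k=1$ for all $a\in\RR_+$ and $k\ge1$. Thus $a\eps^k\mapsto at^k$ is a homomorphism on the elements of $\LL$ with integer exponents. It preserves reals, order and standard parts, so it maps our equilibrium to one over $K$ with the same assessment.

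(3) For a real profile $\beta$, let $M$ be the semialgebraic set of completely mixed profiles at which every action used by $\beta$ maximises the corresponding $W_h$. Then $\beta$ is perfect iff it lies in the closure of $M$. An equilibrium over $K$ with standard part $\beta$ is precisely an $F$-point of $M$ infinitely close to $\beta$. If one exists, transfer from the real closure of $F$ shows that $M$ meets every real ball around $\beta$. Conversely, if $\beta$ is perfect, choose a semialgebraic curve in $M$ tending to $\beta$. When $F$ is real closed we can evaluate this curve at a positive infinitesimal, and by transfer we obtain such a point.
\end{IEEEproof}

For finite sets of choices, the two representation theorems of \cite{ghwz} are the last sentence of (1), applied to pure strategies in the unfoldings of their diagrams. Notice also that a player may own many decisions, and yet no operation for grouping them was needed. This relies on perfect recall, which \cite{cgln} does not assume.

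\section{Behaviours and full abstraction}\label{sec:abstraction}

From now on $K$ is $\LL$ or $\PP$, so that we are studying sequential or perfect equilibrium. Borrowing a term from open systems \cite{willems}, we keep only what can be seen at the boundary.

\begin{definition}
The \emph{behaviour} of a diagram $\G$ is the set of distributions
\[ \Beh_K(\G)=\{\,l_\sigma c\mid c\text{ a context},\ (\sigma,\sigma)\in\B_\G(c)\,\}. \]
An \emph{environment} $\E[-]$ is a closed diagram with one hole. A decision of $\E$ is \emph{opening} if it observes nothing and its utility function is strictly positive.
\end{definition}

A behaviour forgets the players of $\G$, their strategies and their payoffs. Opening decisions stand for players who move in every play, so the standard parts of their strategies can be read from the distribution of outcomes.

\begin{theorem}\label{thm:abstraction}
Let $K$ be $\LL$ or $\PP$. For diagrams $\G$ and $\H$ of the same type, the following are equivalent.
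\begin{enumerate}
\item $\Beh_K(\G)=\Beh_K(\H)$.
\item For every environment $\E$, the same strategy profiles of $\E$ occur in equilibria of $\E[\G]$ and of $\E[\H]$.
\item For every environment $\E$, the same real profiles of its opening decisions occur as standard parts in equilibria of $\E[\G]$ and of $\E[\H]$.
\end{enumerate}
If $\G$ and $\H$ are positive and (1) fails, then (3) fails for an $\E$ such that $\E[\G]$ and $\E[\H]$ both present games.
\end{theorem}

The difficulty is to build an environment, from real data only, that recognises a given distribution with infinitesimal entries. We prepare this with three lemmas.

\begin{lemma}\label{lem:algebra}
(a) Let $a_1,\dots,a_m\in K$ have sum $a$. An index $j$ maximises $a+a_j$ iff it maximises $a_j$.

(b) For each infinitesimal $t$ there is an automorphism $\phi_t$ of $K$ that fixes $\RR_+$ and sends $\eps$ to $t$. These are all the automorphisms fixing $\RR_+$. They carry an equilibrium of a diagram in $c$ to an equilibrium in $\phi_t(c)$.
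\end{lemma}
\begin{IEEEproof}
(a) In $\PP$ we cancel $a$. In $\LL$ we may assume $a\ne0$, and rescale so that $a=1$. The largest $a_j$ is then at least $1/m$, hence real, and any smaller element has a smaller standard part.

(b) In $\LL$ put $\phi_t(a\eps^q)=at^q$. For $\PP$, the substitution $\RR(\eps)\to\RR(t)$ is an isomorphism of ordered fields. The field $\PP\cup-\PP$ has transcendence degree one over $\RR$, so it is a real closure of both, and the isomorphism extends uniquely. In either scale an automorphism fixing $\RR_+$ preserves order and standard parts, and is determined by the image of $\eps$. The remaining claims follow.
\end{IEEEproof}

An environment therefore cannot tell $p$ from $\phi_t(p)$. The next lemma shows that polynomial equations can remove every other ambiguity.

\begin{lemma}\label{lem:pin}
Let $z\in K$ with $0<z\le\frac12$. There is a finite system of equations between polynomials with coefficients in $\RR_+$, in variables $T,Z$ and some auxiliary ones, such that
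\begin{itemize}
\item it has a solution with $T=\eps$, $Z=z$ and all values in $(0,\frac12]$
\item every solution in nonzero elements of $K$, with $T$ equal to an infinitesimal $t$, has $Z=\phi_t(z)$
\end{itemize}
\end{lemma}
\begin{IEEEproof}
In $\LL$, write $z=a\eps^{m/n}$ with $m\ge0$ and $n\ge1$, and use $Z^n=a^nT^m$.

In $\PP$, choose a nonzero $P\in\RR[T,Z]$ with $P(\eps,z)=0$. Let $P_0,P_1,\dots$ be $P$ and its nonzero derivatives in $Z$, multiplied by positive reals so that $|P_j(\eps,z)|\le\frac12$. According to the sign of $P_j(\eps,z)$, impose $P_j=0$, $P_j=Z_j$ or $P_j=-Z_j$, where $Z_j$ is auxiliary. Move negative terms to the other side. In a solution as in the statement, each $P_j$ has the same sign at $(t,Z)$ as at $(t,\phi_t(z))$. The polynomial $P(t,-)$ is nonzero because $t$ is transcendental over $\RR$, so Thom's lemma gives $Z=\phi_t(z)$.
\end{IEEEproof}

Encoding equations by the indifference of players is a familiar device for Nash equilibria \cite{datta}. Here the equations relate probabilities that may be infinitesimal, so they must be checked off the equilibrium path, and the verdict must then be brought back onto it.

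\begin{lemma}\label{lem:test}
Let $c$ be a context and $p$ a distribution on boundary values. There are an environment $\T$ and a real profile $\theta$ of its opening decisions with the following properties. Say that a diagram $\G$ \emph{passes} if $\theta$ occurs as a standard part in an equilibrium of $\T[\G]$.
\begin{enumerate}
\item[(a)] If $\G$ has an equilibrium $\sigma$ in $c$ with $l_\sigma c=p$, then $\G$ passes.
\item[(b)] If $\G$ passes, it has an equilibrium $\sigma$ in a context $c'$ such that $\supp c'=\supp c$, and $l_\sigma c'$ agrees with $p$ on $\supp p$.
\item[(c)] If $\G$ is positive, then $\T[\G]$ presents a game.
\end{enumerate}
\end{lemma}

\begin{figure}
\begin{center}\begin{tikzpicture}[>=stealth]
\draw (0,-1.1) rectangle (1.1,1.1); \node at (.55,0) {$\bigotimes\D$};
\draw (2,-1.1) rectangle (2.8,1.1); \node at (2.4,0) {$L_1$};
\draw[dashed] (4,.1) rectangle (5,1.1); \node at (4.5,.6) {$\G$};
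\draw (6.2,-1.1) rectangle (7,1.1); \node at (6.6,0) {$L_2$};
\draw[->] (1.1,.5) -- (2,.5); \draw[->] (2,-.5) -- (1.1,-.5);
\draw[->] (2.8,.85) -- node[above] {$x$} (4,.85);
\draw[->] (4,.3) -- node[above] {$s$} (2.8,.3);
\draw[->] (5,.85) -- node[above] {$y$} (6.2,.85);
\draw[->] (6.2,.3) -- node[above] {$r$} (5,.3);
\draw[->] (2.8,-.4) -- node[above] {all moves} (6.2,-.4);
\draw[->] (6.2,-.9) -- node[above] {$y,r$} (2.8,-.9);
\end{tikzpicture}\end{center}
\caption{The environment of Lemma \ref{lem:test}}\label{fig:test}
\end{figure}

\begin{IEEEproof}
For each $b\in\supp p$ apply Lemma \ref{lem:pin} to $p(b)/2$, calling the main variable $Z_b$. Use the same $T$ throughout and distinct auxiliary variables. Call the solution supplied by the lemma \emph{intended}. Drop equations $0=0$, and scale each remaining equation $f=g$ so that the coefficients on each side sum to at most $\frac12$. Its intended common value then lies in $(0,\frac12]$.

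The environment has four kinds of decision, none of which observes anything.

\emph{Suppliers} have constant utility $1$. One chooses $x$ from the support of $c(x)$, and this is sent to the hole. For each such $x$ and each $y$, another chooses $r$ from the support of $c(-|x,y)$. Her choice is returned to the hole if it answers $x$ with $y$.

\emph{Coins} choose $0$ or $1$. The \emph{bias} $z_\kappa$ of a coin $\kappa$ is its probability of choosing $1$. There is one coin for each equation. For each variable there is one coin, together with as many further \emph{copies} as the largest degree in the system.
A \emph{check on $\kappa$} is a pair $(A,\kappa)$, where $A$ is an event. It \emph{holds} if $\Pr(A)=z_\kappa$. We use the following checks.
\begin{itemize}
\item On the coin of a variable, for each of its copies: the event that the copy chooses $1$.
\item On the coin of an equation, for each of its sides: chance selects a monomial with probability equal to its coefficient, or else nothing. The event is that a monomial is selected and that fixed, distinct copies representing its factors all choose $1$.
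\item On the coin of $Z_b$: the event that the hole has boundary value $b$ and an independent fair bit is $1$.
\end{itemize}
Coins move independently. So all checks hold iff copies have the bias of their originals, these biases solve the system, the coin of each equation has its common value, and $Z_b=\Pr(b)/2$ for $b\in\supp p$.

\emph{Referees} choose $0$ or $1$. Each check $\rho=(A,\kappa)$ has a referee and an independent fair bit $\xi_\rho$. The referee is \emph{called} if $\xi_\rho=0$ and $A$ occurs, or if $\xi_\rho=1$ and $\kappa$ chooses $1$. If called, she receives $2$ for choosing $\xi_\rho$ and $1$ otherwise. If not called, she receives $0$. With $a=\Pr(A)+z_\kappa$, her two moves have values $(a+\Pr(A))/2$ and $(a+z_\kappa)/2$. By Lemma \ref{lem:algebra}(a), she is indifferent iff the check holds.

\emph{Bettors} connect referees to coins. A coin $\kappa$ with no checks on it receives $2$. Any other coin has a bettor, who chooses a check $\rho$ on $\kappa$ and a bit $e$. If $\kappa$ chooses $0$, it receives $2$, and the bettor is not called and receives $0$. If $\kappa$ chooses $1$, both receive the same amount. This is $2$ if $\xi_\rho=0$; if $\xi_\rho=1$, it is $3$ when the referee of $\rho$ chooses $e$, and $1$ otherwise.
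Writing $\alpha_\rho$ for the referee's strategy, this amount has expectation
\[ Q(\rho,e)=1+\tfrac12\big(3\alpha_\rho(e)+\alpha_\rho(1-e)\big), \]
so that $\st Q(\rho,e)=\frac32+\st\alpha_\rho(e)$. The bettor's values are $z_\kappa Q(\rho,e)$. The coin's values are $2$ for choosing $0$, and the average of $Q$ under the bettor's strategy for choosing $1$.

These decisions are wired as $L_2\circ([-]\otimes\id)\circ L_1\circ\bigotimes\D$, shown in Figure \ref{fig:test}. The real lens $L_1$ makes the chance moves, sends $x$ to the hole, and sends all moves along the side wire. The real lens $L_2$ returns $r$ to the hole and $(y,r)$ along the side wire. The backward part of $L_1$ then knows all moves and the boundary value, and makes the payments. The opening decisions are the suppliers and coins. Let $\theta$ be the standard part of the profile in which suppliers follow $c$ and coins have their intended biases.

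(a) Extend this last profile by uniform strategies for referees and bettors, and by $\sigma$. The hole has context $c$ and all checks hold, so the referees are indifferent. Every $Q(\rho,e)$ equals $2$, so the bettors and coins are indifferent, as are the suppliers. By Lemma \ref{lem:network} this is an equilibrium.

(b) Take an equilibrium in which $\theta$ occurs, and a coin $\kappa$ with a bettor. Since $z_\kappa\ne0$, the bettor puts standard probability only on maximisers of $Q$. So the value to $\kappa$ of choosing $1$ has standard part $\frac32+\max_{\rho,e}\st\alpha_\rho(e)$. As $\st z_\kappa\le\frac12$, choosing $0$ is optimal, and this number is at most $2$. Hence $\st\alpha_\rho=(\frac12,\frac12)$ for every check on $\kappa$. Thus all referees are indifferent and all checks hold.

The bias $t$ of $T$ is nonzero, and has standard part $0$ by the choice of $\theta$. Lemma \ref{lem:pin} gives $\Pr(b)=\phi_t(p(b))$ for $b\in\supp p$. The strategy profile of $\G$ is an equilibrium in the context produced by the suppliers, which has the same support as $c$. Apply $\phi_t^{-1}$ to both.

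(c) Unfold the diagram as in Section \ref{sec:extensive}, but let the referees and bettors move last, and only when called, knowing only that they are called. Pay them $1$ when they are not. This defines a game because no payment depends on the move of an uncalled player. The values computed above are the $W_h$ of their information sets, and the other decisions are treated as in Proposition \ref{prop:present}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:abstraction}]
We begin (1)$\Rightarrow$(2) with two observations.

First, if $lc=l'c'=p$ then $l'c=p$. Indeed, summing out $s$, $r$ and $y$ in turn shows that the marginals of $p$ satisfy $p(x)=c(x)$, $p(x,y)=p(x)l'(y|x)$ and $p(x,y,r)=p(x,y)c(r|x,y)$. Hence $l'c=p(x,y,r)\,l'(s|x,y,r)=l'c'$.

Second, give a configuration the \emph{weight} $w(\omega)=c(\partial\omega)\prod_jl_j(\omega_j)$. For a decision $d$, Lemma \ref{lem:network} gives
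\[ \sigma_d(y|x)\,V_d(x,y)=\sum_r u_d(r)\sum_{\omega:\,\omega_d=(x,y,r,*)}w(\omega). \]
Since $\sigma_d(y|x)\ne0$, whether $\sigma_d$ is a best response depends only on $\sigma_d$ and the weights.

Now let $(\sigma,\tau)$ be an equilibrium of $\E[\G]$. Let $l$ be the lens of $\sigma$, and let $c$ be the context that $\tau$ gives to the hole. By (1), $\H$ has an equilibrium $\sigma'$, with lens $l'$, in a context $c'$ such that $l'c'=lc$. The first observation gives $l'c'=l'c=lc$.

If a configuration of $\H$ has $\prod_jl_j(\omega_j)\ne0$, then $l'(\partial\omega)\ne0$, and so $c(\partial\omega)=c'(\partial\omega)$. Thus $\H$ has the same weights in $c$ as in $c'$, and $\sigma'$ is an equilibrium in $c$.
Next regard the hole as one leaf of $\E$. If a configuration gives it the value $b$ and the product over the other leaves is nonzero, then $c(b)\ne0$, and so $l(b)=l'(b)$. Thus $\E$ has the same weights with $l'$ as with $l$. It follows that $(\sigma',\tau)$ is an equilibrium of $\E[\H]$. By symmetry (2) holds.

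Clearly (2) implies (3). Assume (3), and let $p=l_\sigma c$ with $\sigma$ an equilibrium of $\G$ in $c$. Then $\G$ passes the test for $(c,p)$, so $\H$ does too. By Lemma \ref{lem:test}(b), some equilibrium of $\H$ in a context $c'$ yields a distribution $p'$ that agrees with $p$ on $\supp p$, where $\supp c'=\supp c$.
Exchange the roles of the diagrams and use the test for $(c',p')$. We obtain $p''=l_{\sigma''}c''\in\Beh_K(\G)$ that agrees with $p'$ on $\supp p'$, where $\supp c''=\supp c$. So
\[ \supp p\subseteq\supp p'\subseteq\supp p''. \]
All entries of strategies are nonzero, so by Lemma \ref{lem:network} the lenses $l_\sigma$ and $l_{\sigma''}$ have the same support. The three supports above are therefore equal, and $p=p'\in\Beh_K(\H)$. By symmetry (1) holds.

This argument used only the environments of Lemma \ref{lem:test}, so part (c) of that lemma gives the final claim.
\end{IEEEproof}

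\begin{corollary}\label{cor:decidable}
For $K=\LL$ or $\PP$, the behaviours of diagrams $\G$ and $\H$ determine those of $\H\circ\G$ and $\G\otimes\H$. For diagrams with rational probabilities and utilities, the conditions of Theorem \ref{thm:abstraction} are decidable.
\end{corollary}
\begin{IEEEproof}
Condition (2) is preserved by composing or tensoring with a diagram, since that diagram can be made part of the environment. For the second claim, consider the field $\PP\cup-\PP$ with a predicate for its finite elements. The scale $\LL$ is the quotient of $\PP$ by a definable relation, which identifies nonzero $a$ and $b$ when $\st(a/b)=1$. So in both cases Lemma \ref{lem:network} lets us write (1) as a first order sentence without parameters. The theory of real closed fields with a proper convex valuation ring is complete and decidable \cite{cd}.
\end{IEEEproof}

\section{Examples of behaviours}\label{sec:examples}

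We have shown that environments can detect the fine structure of a distribution. We now show that diagrams can produce it. A diagram of type $I\to(Y,1)$ has only one context, and its behaviour is the set of its equilibrium output distributions. The basic example is a group of players whose incentives force them to make mistakes at exactly the same rate.

\begin{lemma}\label{lem:sync}
For each $m\ge2$ there is a positive diagram $\mathcal S_m:I\to(\{0,1\}^m,1)$ whose behaviour, over $\LL$ or $\PP$, consists of the distributions of $m$ independent bits with a common, arbitrary, infinitesimal bias.
\end{lemma}
\begin{IEEEproof}
Players $1,\dots,m$ simultaneously choose the output bits $y_k$, with biases $t_k$. Chance draws an index $i$ uniformly. An auditor sees the bit $y_i$, but not $i$, and names an index $j$. She receives $2$ if $y_i=1$ and $j=i$, and $1$ otherwise. With indices modulo $m$, and brackets for the indicator of an event, player $k$ receives
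\[ m^2+y_k\big(1-\tfrac12y_{k+1}-m^2[i=j=k]\big). \]
Let $\alpha$ be the auditor's strategy on seeing $1$. The value of naming $j$ there is $(t_1+\dots+t_m+t_j)/m$. By Lemma \ref{lem:algebra}(a), in equilibrium $\st\alpha_j>0$ implies that $t_j$ is maximal. The standard parts of player $k$'s values for $1$ and for $0$ differ by
\[ g_k=1-\tfrac12\st t_{k+1}-m\st\alpha_k. \]
In equilibrium, $g_k>0$ implies $\st t_k=1$, and $g_k<0$ implies $\st t_k=0$.

Some $j$ has $\st\alpha_j\ge1/m$. If some $t_k$ is not maximal then $\st\alpha_k=0$, so $g_k>0$ and $\st t_k=1$. In that case we can choose $j$ with $\st\alpha_j>1/m$. Then $t_j$ is maximal, but $g_j<0$ and $\st t_j=0$, a contradiction. So all biases equal some $t$. If $\st t>0$ then $g_j<0$, again a contradiction.

Conversely, let all biases equal an infinitesimal $t$, and let the auditor play uniformly. She is indifferent. Over $\LL$ both values of player $k$ are $m^2$, and over $\PP$ choosing $1$ loses $t/2$. In both cases we have an equilibrium.
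\end{IEEEproof}

\begin{theorem}\label{thm:realise}
For every distribution $p$ on $Y$ over $\LL$, there is a positive diagram of type $I\to(Y,1)$ whose behaviour over $\LL$ is $\{\phi_t(p)\mid t\text{ infinitesimal}\}$.
\end{theorem}
\begin{IEEEproof}
This set is an orbit of the automorphism group, so we may first substitute $\delta\eps^n$ for $\eps$, with $\delta>0$ real. For suitable $n$ and small $\delta$ we then have $p(y)=a_y\eps^{k_y}$ on $\supp p$, where the $k_y$ are natural numbers and $\sum_{k_y>0}a_y\le1$. Take $m\ge2$ with $m\ge k_y$ for all $y$, and follow $\mathcal S_m$ by this real lens. Chance proposes each $y$ having $k_y>0$ with probability $a_y$, or else proposes nothing. A proposal $y$ is output if the first $k_y$ bits are $1$. In all other cases the output is drawn from $\st p$. Those cases have total probability $1$ in $\LL$, so bias $t$ gives the output distribution $\phi_t(p)$.
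\end{IEEEproof}

By Theorems \ref{thm:abstraction} and \ref{thm:realise}, a semantics that predicts sequential equilibria in all environments must distinguish any two distributions over $\LL$ that are not related by a change of the variable $\eps$.

We return to the committees. For $k\ge2$, let $\G_k:I\to(\{0,1,2\},1)$ run $\mathcal S_k$ and toss a fair coin. On heads it outputs $1$ if the first bit is $1$. On tails it outputs $2$ if all bits are $1$. Otherwise it outputs $0$. Over either scale its behaviour consists of the distributions with
\[ p(1)=t/2,\qquad p(2)=t^k/2 \]
for infinitesimal $t$. These behaviours are pairwise distinct. Yet conditioning any of these distributions on a nonempty subset of $\{0,1,2\}$, and taking standard parts, gives the point mass on its least element. So even a complete system of real conditional probabilities is an inadequate summary of a component. This is related to the difficulty of defining independence for such systems, studied in \cite{kr}.

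\begin{corollary}\label{cor:impossible}
Interpret each decision by an arbitrary open game over $\RR_+$ of its type, keeping real lenses and Definition \ref{def:composition} unchanged. Read behaviour strategies from the lenses of the decisions. Then for some diagram presenting a game, the equilibria so obtained are not exactly the strategy profiles of its sequential equilibria. The same holds for perfect equilibria.
\end{corollary}
\begin{IEEEproof}
Suppose the interpretation is always correct. Discarding the output of $\G_k$ gives a closed positive diagram. By correctness and Theorem \ref{thm:representation}, the interpretation of $\G_k$ has an equilibrium in its unique context, and the lens of every such equilibrium is the point mass on $0$. By Lemma \ref{lem:network}, the equilibrium strategies of any $\E$ in the interpretation of $\E[\G_k]$ are then independent of $k$. But by Theorems \ref{thm:abstraction} and \ref{thm:representation}, for some $\E$ the diagrams $\E[\G_2]$ and $\E[\G_3]$ present games in which the opening players have different sets of sequential (respectively perfect) equilibrium profiles.
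\end{IEEEproof}

Perfect equilibrium needs more than leading terms. Change $\G_k$ so that on tails a second fair coin decides whether output $2$ requires all bits to be $1$, or only the first. Now $p(1)=t/2$ and $p(2)=(t+t^k)/4$. For $k\ge2$ these diagrams all have the same behaviour over $\LL$, and pairwise distinct behaviours over $\PP$. They are interchangeable for sequential equilibrium, whereas perfect equilibrium detects a term of arbitrarily high order.

\section{Conclusions and future work}\label{sec:conclusion}

For finite games with perfect recall, one definition of open game accounts for Nash, sequential and perfect equilibrium, in the sense of Theorem \ref{thm:representation}. For the two refinements we have also identified exactly what an environment can learn about a component, namely its behaviour. We close with three questions.

First, Theorem \ref{thm:realise} realises single orbits over $\LL$, but we do not know which sets of distributions are behaviours in general.

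Secondly, our decision procedure goes through a general first order theory. The complexity of deciding interchangeability is left open, as is the problem of finding a small diagram with a given behaviour.

Lastly, we have not treated infinite games, imperfect recall, or refinements such as quasi-perfect equilibrium in which a player regards her own mistakes differently from those of others. The last of these may require the identity of players to be visible at the boundary.

\end{document}
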